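\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{\bf On the Exact Cost of Comparing $L^2$ Mixing Times of Nearby Markov Chains and Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparing two reversible Markov chains through the spectral profile costs a factor $\log\log\beta$ in the $L^2$ mixing time from a $\beta$-warm start. We determine the true cost when the known chain is lazy, the two chains have the same stationary distribution, and their off-diagonal transition probabilities agree within factors $1\pm\eps$, with $\eps\le 1/2$. The largest possible ratio of their worst-warm-start mixing times, at tolerances $1/4$ and $1/8$, has order $1+\log\log\beta/\log(1/\eps)$. For finite chains with stationary masses at least $1/\beta$ and $\eps=(\log\beta)^{-a}$, it converges to the integer $\lceil 1/(2a)\rceil$ as $\beta\to\infty$, provided that $1/(2a)$ is not an integer. Both laws also hold, with $d$ in place of $\log\beta$, for reflected Brownian motion in convex bodies of $\R^d$ under linear maps within $\eps$ of the identity. In particular, a small fixed linear distortion of a convex body can multiply its mixing time by a factor of order $\log d$.

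\medskip
\noindent{\small\textbf{Keywords:} Markov chains, Mixing time, Comparison, Sensitivity, Convex bodies}

\noindent{\small\textbf{MSC subject classifications:} 60J05, 60J10, 60J60, 52A23}
\end{abstract}

\section{Introduction}

A standard way to bound the mixing time of a difficult Markov chain $P'$ is to compare it with a chain $P$ that is already understood. For the $L^2$ mixing time this loses very little. Kozma \cite{kozma} proved that the spectral profile bound of \cite{gmt} is sharp up to a factor $\log\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary mass. Comparable chains therefore have the same $L^2$ mixing time up to that factor. Karimian Sichani and Smith \cite{ks} gave a version for continuous state spaces, in which a warm-start constant $\beta$ replaces $1/\pi_{\min}$. They stressed that such a comparison can use any $L^2$ estimate for $P$, however it was obtained.

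Two questions remain. First, the factor $\log\log\beta$ does not improve as $P'$ approaches $P$. What is the real cost of comparing nearby chains? Second, the examples in which comparison is known to lose a factor are specially built graphs. Can anything be lost for the convex problems that motivate sampling on continuous spaces?

Our main result, Theorem \ref{main}, answers both questions with one formula. It covers two settings.
\begin{itemize}
\item $P$ is lazy, $P$ and $P'$ are reversible for the same measure, and their off-diagonal transition probabilities agree within factors $1\pm\eps$. Put $H=\log\beta$.
\item Brownian motion is reflected in a convex body $K\subset\R^d$ or in its linear image $AK$, where $\|A-I\|\le\eps$. Put $H=d$.
\end{itemize}
For $\eps\le1/2$, the worst ratio of the two $L^2$ mixing times has order $1+r$, where
\begin{equation}\label{r}
r=\frac{\log H}{2\log(1/\eps)}.
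\end{equation}
If $H\to\infty$ and $r$ tends to a finite non-integer limit $r_0$, then \emph{the worst ratio tends to the integer $\lceil r_0\rceil$}. For chains we use tolerance $1/8$ for $P$ and $1/4$ for $P'$, as in \cite{ks}. For the exact limit we also measure $P$ from $\beta^2$-warm starts, which changes nothing for a finite chain with $\pi_{\min}\ge1/\beta$.

For example, in high dimension a distortion of size $d^{-0.51}$ cannot asymptotically slow mixing in a convex body. A distortion of size $d^{-1/3}$ can double the mixing time, and one of size $d^{-1/5}$ can triple it. Neither can do more. A fixed distortion can multiply it by order $\log d$. So no quantity that is stable under linear distortion determines the mixing time of a convex body up to universal constants (Corollary \ref{geometric}).

The integer counts rounds, each as long as the mixing time of $P$. We show that one round of $P'$ multiplies a R\'enyi divergence from equilibrium by $O(\eps^2)$, up to a small additive term. The divergence starts at $O(H)$, so about $r$ rounds suffice. The matching examples come from a standard Gaussian restricted to a box. Without the perturbation, its coordinates relax simultaneously. With it, each relaxing coordinate holds the later ones against the far wall, so that they relax one at a time.

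\subsection{Related Work}

The comparison bounds of \cite{kozma,ks} pass through the spectral profile. The one in \cite{ks} uses a Hilbert--Schmidt assumption and has an additive term of order $\log\beta$. As Kozma notes, the factor $\log\log(1/\pi_{\min})$ also follows from the log-Sobolev estimates of Diaconis and Saloff-Coste \cite{dsc}. For fixed $\eps$, our upper bounds have the order that these methods give. The spectral profile cannot give the dependence on $\eps$, since in Kozma's example it loses the full factor even when $P'=P$.

Hermon \cite{hermon} showed that a bounded change of edge weights can increase the $L^\infty$ mixing time of a bounded-degree graph on $n$ vertices by order $\log\log n$. From \cite{kozma,hermon} we borrow the idea of a sequence of stages that take equal time but have very different stationary masses. Hermon steers the walk through the stages using harmonic measure on trees. Our examples use a constant diffusion matrix on a convex set, or a lattice version of it.

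Sensitivity in total variation was found by Ding and Peres \cite{dp}. Hermon and Peres \cite{hp} and Hermon and Kozma \cite{hk} showed that it persists under perturbations of size $o(1)$, and \cite[Remark 1.10]{hp} asks how small such perturbations can be. Theorem \ref{main} settles a question of this kind for $L^2$ mixing. The worst ratio stays bounded exactly when $\eps$ is at most a fixed negative power of $\log\beta$.

Our upper bound starts from Bonami's two-point inequality \cite{bonami}. Following a convex function along two heat flows is a familiar device in harmonic analysis; see \cite{cd}. Entropy estimates between diffusions with different diffusion matrices appear in \cite{brs}. The squared-distance estimate in our lower bound is of the type used by Tanaka \cite{tanaka} for reflection in convex sets.

\subsection{Paper Guide}

Section \ref{sec2} fixes notation and recalls two known inequalities. Section \ref{sec3} states the results, and Section \ref{sec4} proves them. Appendix \ref{appA} contains the one-dimensional estimates for the examples.

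\section{Notations and Basic Definitions}\label{sec2}

Let $\pi$ be a probability measure on a Polish space $\mathcal X$. Norms of functions are taken in $L^p(\pi)$, and the norm of a matrix is its Euclidean operator norm. A \emph{density} is a bounded function $f\ge0$ with $\int f\,d\pi=1$. It is \emph{$\beta$-warm} if $f\le\beta$.

We consider $\pi$-reversible Markov semigroups $(T_t)$ in discrete or continuous time. A kernel $P$ is identified with the semigroup $T_t=P^t$. By reversibility, a process started with density $f$ has density $T_tf$ at time $t$. This density is $\beta$-warm if $f$ is.

\begin{definition}[Warm-start $L^2$ mixing time]
For $\beta\in[1,\infty]$ and $\theta>0$, let
$$
\tau_\beta(\theta;T)=\inf\{t>0:\ \|T_tf-1\|_2\le\theta\ \text{ for every $\beta$-warm density }f\}.
$$
\end{definition}

For a finite chain with $\pi_{\min}\ge1/\beta$, this is the usual $L^2$ mixing time from the worst starting point.

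\begin{definition}[Lazy kernels and perturbations]
A $\pi$-reversible kernel $P$ is \emph{lazy} if $P=\frac12(I+\tilde P)$ for a Markov kernel $\tilde P$. A $\pi$-reversible kernel $P'$ is an \emph{$\eps$-perturbation} of $P$ if
$$
|P'(x,E)-P(x,E)|\le\eps P(x,E)\qquad\text{for all $x$ and all Borel sets $E\not\ni x$}.
$$
\end{definition}

A lazy kernel is \emph{exactly half-lazy}, in the terminology of \cite{ks}, if every $\tilde P(x,\cdot)$ has a density with respect to $\pi$. Our upper bounds do not require this.

\begin{definition}[Mixing time of a convex body]
Let $K\subset\R^d$ be compact and convex with nonempty interior, and let $\pi$ be uniform on $K$. Reflected Brownian motion in $K$ is the semigroup $T$ with Dirichlet form $\int|\nabla f|^2d\pi$ on $H^1(K)$. We write $\tau(K)=\tau_\infty(\frac14;T)$.
\end{definition}

The semigroup with form $\int\nabla f\cdot M\nabla f\,d\pi$ is said to have \emph{diffusion matrix} $M$. Reflected Brownian motion in $AK$, pulled back to $K$, has diffusion matrix $(A^{\top}A)^{-1}$.

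The next property lets us treat chains and diffusions together.

\begin{definition}[$\eps$-pair]
Let $0<\eps<1$. Two $\pi$-reversible Markov semigroups $(T,T')$ with the same time set form an \emph{$\eps$-pair} if, for every $q>1$ and $p=1+\eps^2(q-1)$,
\begin{equation}\label{pair}
\int (T'_tf)^q\,(T_tg)^{1-q/p}\,d\pi\le\int f^q g^{1-q/p}\,d\pi
\end{equation}
for all $t$ and all $f,g$ that lie between two positive constants.
\end{definition}

We use two known inequalities.

\begin{lemma}[Bonami \cite{bonami}]\label{bon}
If $1<p\le q$ and $c^2\le(p-1)/(q-1)$, then for all real $u,v$,
$$
\Big(\frac{|u+cv|^q+|u-cv|^q}{2}\Big)^{1/q}\le\Big(\frac{|u+v|^p+|u-v|^p}{2}\Big)^{1/p}.
$$
\end{lemma}

The second is Wang's Harnack inequality with exponent $2$, integrated in one variable. See \cite{li} for a version that covers nonsmooth convex sets.

\begin{lemma}[Wang \cite{wang}]\label{wang}
Let $K$ be a convex body of diameter $D$, and let $T$ have Dirichlet form $\int|\nabla f|^2d\pi$ on $H^1(K)$. If $\pi$ is uniform on $K$, then $\|T_t\|_{1\to2}^2\le e^{D^2/(2t)}$, and hence $\|T_t\|_{1\to\infty}\le e^{D^2/t}$. If $\pi$ is the standard Gaussian conditioned on $K$, then $\|T_t\|_{1\to2}^2\le\exp\big(D^2/(e^{2t}-1)\big)$.
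\end{lemma}

\section{The Exact Cost of Comparison}\label{sec3}

We begin with the two lemmas behind the upper bounds. The proofs of all statements in this section are in Section \ref{sec4}.

\begin{lemma}\label{l1}
Let $0<\eps<1$.
\begin{enumerate}
\item[(a)] A lazy kernel $P$ and an $\eps$-perturbation $P'$ of it form an $\eps$-pair.
\item[(b)] On a convex body, let $T$ and $T'$ have constant diffusion matrices $I$ and $M$. If every eigenvalue $\mu$ of $M$ satisfies $|\mu-1|\le\eps(\mu+1)$, then $(T,T')$ is an $\eps$-pair.
\end{enumerate}
\end{lemma}

Taking $g=f^p$ in \eqref{pair} gives $\|T'_t\|_{p\to q}\le\|T_t\|_{1\to\infty}^{1/p-1/q}$. Thus once $T$ has mixed uniformly, $T'$ improves integrability as much as a noise operator with correlation $\eps$. The next lemma exploits this using only $L^2$ information from warm starts.

\begin{lemma}\label{l2}
Let $(T,T')$ be an $\eps$-pair. Let $0<\theta<\theta'\le1$ and $\beta\ge e$, and let $m\ge1$ be an integer.
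\begin{enumerate}
\item[(a)] If $\big(\frac{2\eps}{1+\eps}\big)^m\log\beta\le\log\frac{1+\theta'^2}{1+\theta^2}$, then $\tau_\beta(\theta';T')\le m\,\tau_\beta(\theta;T)$.
\item[(b)] For each $\delta\in(0,1)$ there is $C=C(\delta,\theta,\theta')$ with the following property. If $(C\eps^2)^m\log\beta\le1$, then $\|T'_tf-1\|_2\le\theta'$ for every $\beta$-warm density $f$ and every time $t\ge(m+\delta)\tau_{\beta^2}(\theta;T)$.
\end{enumerate}
\end{lemma}

Below, $C_\delta\ge1$ denotes a sufficiently large constant that depends only on $\delta\in(0,1)$, and $m\ge1$ is an integer.

\begin{theorem}[Comparison of chains]\label{t1}
Let $P$ be lazy, let $P'$ be an $\eps$-perturbation of $P$ with $0<\eps<1$, and let $\beta\ge e$. Then
\begin{equation}\label{explicit}
\tau_\beta(\tfrac14;P')\le\left\lceil\frac{\log(23\log\beta)}{\log\frac{1+\eps}{2\eps}}\right\rceil\tau_\beta(\tfrac18;P).
\end{equation}
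If $(C_\delta\eps^2)^m\log\beta\le1$, then also $\tau_\beta(\frac14;P')\le(m+\delta)\,\tau_{\beta^2}(\frac18;P)$.
\end{theorem}

\begin{theorem}[Comparison of convex bodies]\label{t2}
Let $K\subset\R^d$ be a convex body, and let $\|A-I\|\le\eps\le\frac12$. For a universal constant $C$,
$$
\tau(AK)\le C\Big(1+\frac{\log d}{\log(1/\eps)}\Big)\tau(K).
$$
If $(C_\delta\eps^2)^m d\le1$, then also $\tau(AK)\le(m+\delta)\,\tau(K)$.
\end{theorem}

In the matching examples, the perturbed process fails to mix even in total variation.

\begin{theorem}[Examples]\label{t3}
Let $0<\eps\le\frac12$ and $H\ge3$, and suppose that
\begin{equation}\label{room}
H\ge C_\delta\,(C_\delta/\eps^2)^{m-1}(\log H)^2 .
\end{equation}
\begin{enumerate}
\item[(a)] Let $\beta=e^H$. There are a lazy kernel $P$, an $\eps$-perturbation $P'$, and a $\beta$-warm start from which $P'$ is at total variation distance at least $\frac12$ from $\pi$ at all times up to
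$$(1-\delta)\,m\,\tau_{\beta^2}(\tfrac18;P)<\infty.$$
The chains can be taken finite, with $\pi_{\min}\ge1/\beta$. They can also be taken exactly half-lazy, with $\pi$ atomless and all $\tilde P(x,\cdot)$ and $\tilde P'(x,\cdot)$ being $\beta$-warm.
\item[(b)] Let $H=d$ be an integer. There are a convex body $K\subset\R^d$, a matrix $A$ with $\|A-I\|\le\eps$, and a start from which reflected Brownian motion in $AK$ is at total variation distance at least $\frac12$ from equilibrium at all times up to $(1-\delta)\,m\,\tau(K)$.
\end{enumerate}
\end{theorem}

To combine these statements, put $\beta=e^H$ and define
$$
S_{\rm chain}(\eps,H)=\sup_{P,P'}\frac{\tau_\beta(\frac14;P')}{\tau_{\beta^2}(\frac18;P)},
\qquad
S_{\rm convex}(\eps,d)=\sup_{K\subset\R^d,\ \|A-I\|\le\eps}\frac{\tau(AK)}{\tau(K)}.
$$
The first supremum runs over all lazy kernels for which the denominator is finite, and over their $\eps$-perturbations. Let $S_{\rm finite}$ be its restriction to finite chains with $\pi_{\min}\ge1/\beta$.

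\begin{theorem}\label{main}
Let $S$ be any of $S_{\rm chain}$, $S_{\rm finite}$ and $S_{\rm convex}$, with $H=d$ in the last case. Let $0<\eps\le\frac12$ and $H\ge3$, and define $r$ by \eqref{r}.
\begin{enumerate}
\item[(i)] There are universal constants $c,C>0$ such that $c(1+r)\le S(\eps,H)\le C(1+r)$.
\item[(ii)] If $\eps\to0$, $H\to\infty$ and $r\to r_0\in[0,\infty)\setminus\{1,2,\dots\}$, then $S(\eps,H)\to\lfloor r_0\rfloor+1$.
\item[(iii)] If $\eps\to0$ and $r\to\infty$, then $S(\eps,H)/r\to1$.
\end{enumerate}
Part (i) remains true with $\beta$ in place of $\beta^2$ in the definition of $S_{\rm chain}$.
\end{theorem}

We do not determine the limit when $r_0$ is a positive integer.

Theorem \ref{t3} also limits the precision of geometric bounds on convex bodies.

\begin{corollary}\label{geometric}
Let $d$ be sufficiently large. Suppose that $\mathcal B(K)$ bounds the total variation mixing time of every convex body $K\subset\R^d$ from above, at tolerance $\frac14$. Suppose also that $\mathcal B(AK)\le C_1\mathcal B(K)$ whenever $\|A-I\|\le\frac12$. Then some convex body satisfies
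$$\mathcal B(K)\ge\frac{c\log d}{C_1}\,\tau(K),$$
where $c>0$ is universal.
\end{corollary}

The spectral profile integral has this stability property, because the Dirichlet forms of $K$ and $AK$ are comparable.

\section{Proofs}\label{sec4}

\begin{proof}[\textbf{Proof of Lemma \ref{l1}}]
Put $\alpha=q/p>1$, and define
$$\Psi(w,v)=w^\alpha v^{1-\alpha},\qquad \Phi(u,v)=\Psi(u^p,v)=u^qv^{1-\alpha}.$$
The function $\Psi$ is convex on $(0,\infty)^2$, being the perspective of $w^\alpha$, and it increases in $w$. Hence $\Phi$ is convex too.

(a) By iteration it suffices to take $t=1$. The measure $J(dx,dy)=\pi(dx)\tilde P(x,dy)$ is symmetric. Off the diagonal,
$$\pi(dx)P'(x,dy)=\tfrac12(1+c(x,y))\,J(dx,dy),$$
where $|c|\le\eps$. By reversibility, $c$ can be chosen symmetric. Set $c=0$ on the diagonal, and let
$$
F(x,y)=\frac{f(x)+f(y)}2+c(x,y)\frac{f(y)-f(x)}2,\qquad G(x,y)=\frac{g(x)+g(y)}2.
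$$
For almost every $x$, the values $P'f(x)$ and $Pg(x)$ are the averages of $F(x,\cdot)$ and $G(x,\cdot)$ under $\tilde P(x,\cdot)$. Therefore
\begin{align*}
\int\Phi(P'f,Pg)\,d\pi
&\stackrel{(i)}\le\int\frac{F(x,y)^q+F(y,x)^q}{2}\,G(x,y)^{1-\alpha}\,dJ\\
&\stackrel{(ii)}\le\int\Psi\Big(\frac{f(x)^p+f(y)^p}2,\frac{g(x)+g(y)}2\Big)dJ
\ \stackrel{(iii)}\le\ \int\Phi(f,g)\,d\pi .
\end{align*}
Step (i) is Jensen's inequality followed by the symmetry of $J$. Step (ii) is Lemma \ref{bon}, and step (iii) is the convexity of $\Psi$.

(b) Let $F=T'_tf$ and $G=T_tg$. They stay between positive constants and are continuous in $L^2$ at $t=0$. For $t>0$ they belong to $H^1$ and are differentiable in $L^2$. With $\xi=\nabla\log F$ and $\chi=\nabla\log G$, the chain rule gives
$$
-\frac{d}{dt}\int\Phi(F,G)\,d\pi=\int\Phi(F,G)\Big[q(q-1)\,\xi\cdot M\xi-q(\alpha-1)\,\chi\cdot(M+I)\xi+\alpha(\alpha-1)|\chi|^2\Big]d\pi .
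$$
Since $q(\alpha-1)/\alpha=q-p=(1-\eps^2)(q-1)$, the minimum of the bracket over $\chi$ is
$$
q(q-1)\Big[\xi\cdot M\xi-\frac{1-\eps^2}{4}\,|(M+I)\xi|^2\Big].
$$
This is nonnegative, because the assumption on $\mu$ says that $4\mu\ge(1-\eps^2)(\mu+1)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l2}}]
Take $g=f$ in \eqref{pair}, and apply H\"older's inequality to the factorization
$$T'_tf=\big[T'_tf\,(T_tf)^{1/q-1/p}\big]\,(T_tf)^{1/p-1/q}.$$
With $\gamma=q(1-1/p)$, this gives
\begin{equation}\label{holder}
\|T'_tf\|_s\le\Big(\int f^{1+\gamma}d\pi\Big)^{1/q}\|T_tf\|_2^{1/p-1/q}
\qquad\text{whenever }\ \frac1s\ge\frac1{2p}+\frac1{2q}.
\end{equation}
Adding a small constant and passing to the limit extends this to all bounded $f\ge0$. For $q=1+1/\eps$ we have $p=1+\eps$ and $\gamma=1$, and we may take $s=2$. So
\begin{equation}\label{two}
\|T'_tf\|_2\le\|f\|_2^{\kappa_0}\,\|T_tf\|_2^{1-\kappa_0},\qquad\kappa_0=\frac{2\eps}{1+\eps}.
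\end{equation}
Put $N=\sqrt{1+\theta^2}$ and $N'=\sqrt{1+\theta'^2}\le\sqrt2$. Recall that $\|f\|_2^2=1+\|f-1\|_2^2$ for a density $f$. We may assume that the mixing times of $T$ in the statement are finite.

(a) Let $\tau=\tau_\beta(\theta;T)$, let $f$ be $\beta$-warm, and set $u_j=\log\|T'_{j\tau}f\|_2$. Each $T'_{j\tau}f$ is $\beta$-warm, so \eqref{two} gives $u_{j+1}\le\kappa_0u_j+(1-\kappa_0)\log N$. As $u_0\le\frac12\log\beta$, we get
$$u_m\le\log N+\tfrac12\kappa_0^m\log\beta\le\log N'.$$

(b) Let $\tau=\tau_{\beta^2}(\theta;T)$. Choose $\zeta\in(0,\frac12)$, then $\Lambda\ge2$, and then $q\ge8/\delta$, so that
$$
e^{3\zeta}N+\zeta\le N',\qquad \frac{4\Lambda^{-\delta/4}}{1-2^{-\delta/4}}\le\zeta,\qquad \Lambda^{1/(q+1)}\le e^\zeta .
$$
Set $s=2q/(q+1)\in[\frac32,2)$ and $C=\max(2q^2,3q/\zeta)$. The hypothesis implies $C\eps^2\le1$. Hence $\eps\le\frac13$ and $\gamma\le q^2\eps^2\le s-1$. Moreover $\kappa=3q\eps^2$ satisfies $\kappa\le\zeta$ and $\kappa^m\log\beta\le\zeta$.

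\emph{Step 1: $m$ rounds in $L^s$.} For a $\beta$-warm density $f$, Jensen's inequality under $f\,d\pi$ gives $\int f^{1+\gamma}d\pi\le\|f\|_s^{s\gamma/(s-1)}\le\|f\|_s^{q\kappa}$. By \eqref{holder},
$$\log\|T'_\tau f\|_s\le\kappa\log\|f\|_s+\log N.$$
Iterating, the $\beta$-warm density $\psi=T'_{m\tau}f$ satisfies
$$
\log\|\psi\|_s\le\kappa^m\log\beta+\frac{\log N}{1-\kappa}\le2\zeta+\log N .
$$
In particular $\int\psi^s\,d\pi\le2$.

\emph{Step 2: from $L^s$ to $L^2$.} Fix a time $t'\ge\delta\tau$. Write
$$\psi=\min(\psi,\Lambda)+\sum_\lambda\lambda\varphi_\lambda,\qquad \varphi_\lambda=\min\big((\psi/\lambda-1)_+,1\big),$$
where $\lambda$ runs over the numbers $2^j\Lambda<\beta$ with $j\ge0$. The first term has $L^2$ norm at most $\Lambda^{1-s/2}\|\psi\|_s^{s/2}\le e^{3\zeta}N$.

Fix $\lambda$ and put $v=2\lambda^{-s}\in[\beta^{-2},1]$. Markov's inequality gives $\int\varphi_\lambda\,d\pi\le v$ and $\|\varphi_\lambda\|_2\le v^{1/2}$. Some convex combination of $\varphi_\lambda$ and $1$ has integral $v$. It dominates $\varphi_\lambda$, and it is $v$ times a $\beta^2$-warm density. Thus $\|T_\tau\varphi_\lambda\|_2\le Nv$. By the spectral theorem and H\"older's inequality,
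$$
\|T_{t'}\varphi_\lambda\|_2\le\|\varphi_\lambda\|_2^{1-\delta}\|T_\tau\varphi_\lambda\|_2^\delta\le Nv^{(1+\delta)/2}.
$$
Now \eqref{two}, with $\kappa_0\le\frac12$, yields
$$
\lambda\|T'_{t'}\varphi_\lambda\|_2\le N\lambda v^{1/2+\delta/4}\le4\lambda^{1/(q+1)-s\delta/4}\le4\lambda^{-\delta/4}.
$$
Summing over $\lambda$ gives $\|T'_{t'}\psi\|_2\le e^{3\zeta}N+\zeta\le N'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Apply Lemmas \ref{l1}(a) and \ref{l2} with $\theta=\frac18$ and $\theta'=\frac14$. Since $\log\frac{68}{65}>\frac1{23}$, Lemma \ref{l2}(a) gives \eqref{explicit}.

Let $\tau=\tau_{\beta^2}(\frac18;P)$. Lemma \ref{l2}(b) bounds $\tau_\beta(\frac14;P')$ by $(m+\delta)\tau+1$, which is at most $(m+2\delta)\tau$ if $\tau\ge1/\delta$. Suppose instead that $\tau<1/\delta$. Laziness gives $P^\tau f\ge2^{-\tau}f$, so every $\beta$-warm density has $\|f\|_2\le2^{1/\delta}N$. By \eqref{two},
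$$\|(P')^\tau f\|_2\le2^{2\eps/\delta}N\le N'$$
when $C_\delta$ is large. In this case $\tau_\beta(\frac14;P')\le\tau$. Finally, replace $\delta$ by $\delta/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Let $\tau=\tau(K)$ and $D=\operatorname{diam}K$. For $x_0\in K$ and a density $f$, integration by parts gives
$$\frac d{dt}\int|x-x_0|^2\,T_tf\,d\pi=-2\int(x-x_0)\cdot\nabla T_tf\,d\pi\le2d,$$
since $x-x_0$ has a nonnegative outward normal component on $\partial K$. Choose an endpoint $x_0$ of a diameter such that the open ball of radius $D/2$ about $x_0$ has $\pi$-measure at most $\frac12$. From any start, the process is outside this ball at time $\tau$ with probability at least $\frac38$. Letting $f$ concentrate at $x_0$, we find $2d\tau\ge\frac38\cdot\frac{D^2}4$, so
$$D^2\le22\,d\,\tau .$$

Let $T'$ have diffusion matrix $(A^\top A)^{-1}$. The eigenvalues of this matrix lie between $(1+\eps)^{-2}$ and $(1-\eps)^{-2}$, so $(T,T')$ is a $\frac32\eps$-pair by Lemma \ref{l1}(b). Since $\operatorname{diam}AK\le\frac32D$, Lemma \ref{wang} shows that $T'_{\delta\tau}f$ is $\beta$-warm for every density $f$, with $\log\beta=50d/\delta$.

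Splitting a function into its positive and negative parts gives $\|T_\tau-\pi\|_{2\to2}\le\frac14$. So the spectral gap of $T$ is at least $(\log4)/\tau$, and that of $T'$ is at least $1/(2\tau)$.

Now apply Lemma \ref{l2} with $\theta=\frac14$ and $\theta'=\frac14e^{\delta/2}$. A further time $\delta\tau$ reduces the distance from $\theta'$ to $\frac14$. Part (a) of that lemma, with $\delta=\frac12$, gives the first claim. Part (b) gives $\tau(AK)\le(m+3\delta)\tau$, the factor $50/\delta$ being absorbed into $C_\delta$. Replace $\delta$ by $\delta/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
\emph{Step 1: the box.} Let $\eta=\delta/4$. Choose an integer $R\ge4$, depending only on $\delta$, such that
\begin{equation}\label{R}
\log(R/3)\ge(1-\delta)(1+2\eta)(t_0+1),\qquad\text{where } t_0=\log R+11 .
\end{equation}
Define
$$
a=\eps\eta,\quad B=\Big\lceil\frac{2R}a\Big\rceil,\quad \ell=\Big\lfloor\frac{\sqrt H}{2RB^{m-1}}\Big\rfloor,\quad \ell_k=\ell B^{m-k},\quad L=R\ell_1,\quad h=L^{-3},
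$$
and let $\Omega=\prod_{k=1}^m[\ell_k,R\ell_k]$. If $C_\delta$ in \eqref{room} is large enough, then
\begin{equation}\label{sizes}
\ell\ge50\log H,\qquad \tfrac14\sqrt H\le L\le\tfrac12\sqrt H,\qquad m\le m\log R\le\log H .
\end{equation}

On each factor of $\Omega$, Appendix \ref{appA} defines a reflected Ornstein--Uhlenbeck process and a lattice version of it with mesh $h$. Run $m$ independent coordinates, all of the same kind, and let $\nu$ be their joint stationary law. By Proposition \ref{one}(ii) and \eqref{sizes}, the squared $L^2(\nu)$ distance from equilibrium at any time $t\ge t_0$, from any start, is at most
\begin{equation}\label{fast}
\big(1+200L^8e^{-\ell^2}\big)^m-1\le16^{-2}.
\end{equation}
Proposition \ref{one}(i), applied to the function $y_m-\ell$, whose Dirichlet form is $1$, gives
\begin{equation}\label{tail}
\nu(y_m\ge2\ell)\le4\ell^{-4}\le\tfrac18 .
\end{equation}

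\emph{Step 2: a slow path.} Let $M$ be a symmetric tridiagonal $m\times m$ matrix with diagonal entries in $[1,1+2\eta]$ and with $M_{k,k+1}=-a$. Its eigenvalues lie in $[\frac12,2]$. By a Neumann series, $W=M^{-1}$ has nonnegative entries. The identity $MW=I$ reads
$$M_{jj}W_{jk}=\mathbf 1_{j=k}+a(W_{j-1,k}+W_{j+1,k}),$$
where entries with an index out of range are zero. As $2a<1$, column $k$ can attain its maximum only at $j=k$. Consequently
\begin{equation}\label{W}
\frac1{1+2\eta}\le W_{kk}\le2,\qquad 0\le W_{jk}\le W_{kk},\qquad W_{jk}\ge(a/2)^{j-k}W_{kk}\quad(j>k).
\end{equation}

Define a path $x(t)$ from the corner $x(0)=(R\ell_1,\dots,R\ell_m)$ in $m$ consecutive phases. In phase $k$ only coordinate $k$ moves. It follows $\dot x_k=-x_k/W_{kk}$ from $R\ell_k$ down to $\ell_k$, which takes time $W_{kk}\log R$. During this phase set $w(t)=x_k(t)We_k/W_{kk}$. Then
$$\dot x=-Mw,\qquad|\dot x|\le2L,\qquad|w|\le\sqrt m\,L.$$
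We have $w_k=x_k$. For $j>k$, \eqref{W} gives $w_j\ge(a/2)^{j-k}\ell_k\ge R\ell_j=x_j$, and coordinate $j$ is at its upper endpoint. For $j<k$ it gives $w_j\le R\ell_k\le\ell_j=x_j$, and coordinate $j$ is at its lower endpoint. Hence
\begin{equation}\label{normal}
(y-x(t))\cdot(w(t)-x(t))\le0\qquad\text{for all }y\in\Omega .
\end{equation}

Let $t_*$ be the time at which $x_m=3\ell$. By \eqref{R} and \eqref{W},
\begin{equation}\label{tstar}
(1-\delta)\,m\,(t_0+1)\le t_*\le2m\log R .
\end{equation}
Suppose that a random point $Y$ satisfies
\begin{equation}\label{track}
\E|Y-x(t)|^2\le72\,m(t+1)\qquad\text{for some }t\le t_* .
\end{equation}
The right side is at most $216(\log H)^2\le\ell^2/8$, and $x_m(t)\ge3\ell$. So $Y_m\ge2\ell$ with probability at least $\frac78$. By \eqref{tail}, the law of $Y$ is then at total variation distance at least $\frac34$ from $\nu$. It remains to build perturbed processes that satisfy \eqref{track}.

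\emph{Step 3: finite chains.} The state space is $\Omega\cap h\mathbb Z^m$, with $\pi=\nu$. Proposition \ref{one}(iii) and \eqref{sizes} give
$$\log(1/\pi_{\min})\le L^2+m\log(6L^4)\le H.$$
Let $Q_k$ be the kernel of Appendix \ref{appA} acting on coordinate $k$, and put
$$
P=I+\frac1{4m}\Big[\sum_{k=1}^m(Q_k-I)+\eta\sum_{k=1}^{m-1}(Q_kQ_{k+1}-I)\Big],\qquad\Delta=\frac{h^2}{8m}.
$$
This reversible chain moves with probability at most $\frac5{16}$, so it is lazy. Consider a product eigenfunction on which $Q_k$ has eigenvalue $q_k$. The corresponding eigenvalue of $P$ lies between $0$ and $\exp(-\sum_k(1-q_k)/(4m))$. The latter is the eigenvalue of the time-$\Delta$ kernel of the product process in Step 1. By \eqref{fast}, $P$ is within $\frac1{16}$ of equilibrium in $L^2$, from any start, after
$$n_0=\lceil t_0/\Delta\rceil\le(t_0+1)/\Delta\quad\text{steps}.$$

To define $P'$, multiply the probability of each move $y\mapsto y+h\omega e_k+h\omega'e_{k+1}$, with $\omega,\omega'\in\{\pm1\}$, by $1-\eps\omega\omega'$. Adjust the holding probabilities accordingly. The factor is unchanged when a move is reversed, so $P'$ is an $\eps$-perturbation of $P$. It moves with probability less than $\frac12$.

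The mean step of $Q_k$ is $-\frac{h^2}2u_k(y)$. Here $u_k(y)$ equals $y_k$ in the interior, $2/h$ at the upper endpoint and $-2/h$ at the lower endpoint. Thus $(y-x)\cdot(u(y)-y)\ge0$ for all $x\in\Omega$. Together with \eqref{normal}, this gives
\begin{equation}\label{mono}
(y-x(t))\cdot(w(t)-u(y))\le-|y-x(t)|^2\le0 .
\end{equation}
Since $\omega(1-\eps\omega\omega')=\omega-\eps\omega'$, the mean step of $P'$ is exactly $-\Delta Mu(y)$. In this formula $M_{k,k+1}=-\eps\eta$, and $M_{kk}$ is $1$ plus $\eta$ times the number of neighbours of $k$ in $\{1,\dots,m\}$. Use this $M$ in Step 2.

Let $Y_n$ be the chain $P'$ started at $x(0)$. Write $Z_n=Y_n-x(n\Delta)$ and $|z|_W^2=z\cdot Wz$. Then
$$
\E\big[|Z_{n+1}|_W^2-|Z_n|_W^2\,\big|\,Y_n\big]
=2\int_{n\Delta}^{(n+1)\Delta}Z_n\cdot\big(w(t)-u(Y_n)\big)\,dt+\E\big[|Z_{n+1}-Z_n|_W^2\,\big|\,Y_n\big].
$$
By \eqref{mono}, the integrand is at most
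$$|x(t)-x(n\Delta)|\,|w(t)-u(Y_n)|\le2L\Delta\cdot3\sqrt m/h\le1.$$
The last expectation is at most $4(h^2+4L^2\Delta^2)\le(32m+2)\Delta$. So the expected increment is at most $36m\Delta$, and $\E|Z_n|^2\le72\,m\,n\Delta$. Thus $Y_n$ satisfies \eqref{track} whenever $n\Delta\le t_*$. By \eqref{tstar}, this includes all $n\le(1-\delta)mn_0$. This proves (a) for finite chains.

For the atomless version, append a coordinate that is uniform on $[0,1]$. Let $\tilde P$ move the lattice point by $2P-I$ and resample the new coordinate. Define $\tilde P'$ in the same way. Both have densities at most $1/\pi_{\min}\le\beta$. The resulting exactly half-lazy kernels are again related by an $\eps$-perturbation, because $P(y,y)-\frac12\ge\frac3{16}$ and $|P'(y,y)-P(y,y)|\le\frac\eps{16}$.

These kernels act as $P$ and $P'$ on functions of the lattice point, and as $\frac12I$ on the orthogonal complement. The lower bound is therefore unchanged. From a $\beta^2$-warm start, the $L^2$ distance of the unperturbed chain after $n_0\ge L^6$ steps is at most $\frac1{16}+2^{-n_0}\beta\le\frac18$. This completes (a).

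\emph{Step 4: a Gaussian on a box.} Now let $\nu$ be the standard Gaussian conditioned on $\Omega$. Take $M$ in Step 2 with all diagonal entries equal to $1$. For $\Sigma\in\{I,M\}$, let $G^\Sigma_t$ be the semigroup with form $\int\nabla f\cdot\Sigma\nabla f\,d\nu$ on $H^1(\Omega)$. Then $G^I$ satisfies \eqref{fast}.

Let $f_0$ be a density supported within distance $1$ of $x(0)$. Put $f_t=G^M_tf_0$ and $\Theta(t)=\int|y-x(t)|_W^2f_t(y)\,d\nu(y)$. Inside each phase,
\begin{align*}
\Theta'(t)&=2\int(y-x(t))\cdot w(t)\,f_t\,d\nu-2\int(y-x(t))\cdot\nabla f_t\,d\nu\\
&\stackrel{(i)}\le2\int\big[(y-x(t))\cdot(w(t)-y)+m\big]f_t\,d\nu\ \stackrel{(ii)}\le\ 2m .
\end{align*}
Step (i) is Gaussian integration by parts. Its boundary term has the right sign because $\Omega$ is convex and contains $x(t)$. Step (ii) is \eqref{normal}. Since $\Theta$ is continuous and $\Theta(0)\le2$, a point with density $f_{t_*}$ satisfies \eqref{track}.

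\emph{Step 5: convex bodies.} Let $n=d-m$. By \eqref{sizes}, $|y|^2\le2L^2\le d/2\le n$ on $\Omega$. The function $\varrho(y)=e^{-|y|^2/(2n)}$ has Hessian $\varrho\,(yy^\top/n^2-I/n)$, so it is concave on $\Omega$. For small $\sigma>0$, define
$$
K_\sigma=\{(y,v)\in\Omega\times\R^n:\ |v|\le\sigma\varrho(y)\},\qquad A=M^{-1/2}\oplus I_n .
$$
Then $K_\sigma$ is a convex body in $\R^d$. Also $\|A-I\|\le\eps$, because $\|M-I\|\le\eps/2$.

The substitution $v=\sigma\varrho(y)z$ turns the uniform measure on $K_\sigma$ into the product of $\nu$ and the uniform measure on the unit ball of $\R^n$. In these coordinates, let $T^{I,\sigma}$ and $T^{M,\sigma}$ denote reflected Brownian motion in $K_\sigma$ and in $AK_\sigma$. The Dirichlet form of $T^{\Sigma,\sigma}$ is the integral of
\begin{equation}\label{thin}
\Big|\Sigma^{1/2}\Big(\nabla_yF+\frac yn\,(z\cdot\nabla_zF)\Big)\Big|^2+\frac{|\nabla_zF|^2}{\sigma^2\varrho(y)^2}.
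\end{equation}
Let $\Pi$ denote averaging over $z$. We claim that for each fixed $t>0$,
\begin{equation}\label{limit}
\|T^{\Sigma,\sigma}_t-G^\Sigma_t\Pi\|_{2\to2}\longrightarrow0\qquad(\sigma\to0).
\end{equation}

To see this, delete the term $\frac yn(z\cdot\nabla_zF)$ from \eqref{thin}. As $|y|/n$, $|z|$ and $\varrho$ are all at most $1$, the form changes by a factor $1+O(\sigma)$. Inversion reverses the order of positive operators, so the resolvents $(I-\mathcal L)^{-1}$ of the two generators differ by $O(\sigma)$ in norm. The semigroup at time $t$ is obtained from the resolvent by the continuous function $u\mapsto e^{t(1-1/u)}$ on $[0,1]$. By polynomial approximation, the two semigroups differ by $o(1)$ in norm.

For the simplified form, the range and the kernel of $\Pi$ are orthogonal both in $L^2$ and in energy. On the range, its semigroup is $G^\Sigma_t$. On the kernel, its norm is at most $e^{-\mu_nt/\sigma^2}$, where $\mu_n>0$ is the Neumann spectral gap of the unit ball. This proves \eqref{limit}.

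By Lemma \ref{wang}, $\|T^{I,\sigma}_1\|_{1\to2}$ stays bounded as $\sigma\to0$. So \eqref{fast} and \eqref{limit} give $\tau(K_\sigma)\le t_0+1$ for small $\sigma$. By Step 4 and \eqref{limit}, $T^{M,\sigma}_{t_*}f_0$ is at total variation distance at least $\frac12$ from equilibrium for small $\sigma$. This distance is nonincreasing in time, so \eqref{tstar} proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(i) The upper bounds follow from \eqref{explicit} and Theorem \ref{t2}, using $\log\frac{1+\eps}{2\eps}\ge\frac12\log\frac1\eps$ and $\tau_\beta\le\tau_{\beta^2}$. When $H$ is large in terms of $\delta$, Theorem \ref{t3} gives $S\ge(1-\delta)m_-$, where
$$
m_-=1+\left\lfloor\frac{\log H-2\log\log H-\log C_\delta}{2\log(1/\eps)+\log C_\delta}\right\rfloor .
$$
With $\delta=\frac12$, this is at least $c(1+r)$ for $H$ above a universal constant. Below that constant, $r$ is bounded. There it is enough to take $A=I$, or to take for both $P$ and $P'$ the two-state chain that switches with probability $\frac14$. Replacing $\beta^2$ by $\beta$ can only increase the ratios, and \eqref{explicit} still bounds them.

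(ii) and (iii). Fix $\delta$. For small $\eps$, Theorems \ref{t1} and \ref{t2} give $S\le m_++\delta$, where
$$
m_+=\left\lceil\frac{\log H}{2\log(1/\eps)-\log C_\delta}\right\rceil .
$$
As $\eps\to0$ and $H\to\infty$, the fractions defining $m_-$ and $m_+$ are positive and equal to $(1+o(1))r$. In case (ii), both $m_-$ and $m_+$ eventually equal $\lfloor r_0\rfloor+1$. In case (iii), both are $(1+o(1))r$. Let $\delta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{geometric}}]
Take $K$ and $A$ from Theorem \ref{t3}(b), with $\eps=\delta=\frac12$ and $m=m_-$, which has order $\log d$. Then $C_1\mathcal B(K)\ge\mathcal B(AK)\ge\frac12m_-\,\tau(K)$.
\end{proof}

\appendix
\section{Appendix}\label{appA}

Let $b\ge1$, $R\ge4$ and $L\ge Rb$ be integers, and let $h=L^{-3}$. We consider two reversible processes. In each case $\nu$ is the stationary law, $\mathcal E$ is the Dirichlet form and $G_t$ is the semigroup.
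\begin{itemize}
\item The \emph{reflected Ornstein--Uhlenbeck process} has $\nu(dy)\propto e^{-y^2/2}dy$ on $[b,Rb]$, and $\mathcal E(\varphi)=\int(\varphi')^2d\nu$.
\item Its \emph{lattice version} lives on $[b,Rb]\cap h\mathbb Z$ and has generator $\mathcal L=2h^{-2}(Q-I)$. From an interior point $y$, the kernel $Q$ moves to $y\pm h$ with probability $\frac12(1\mp hy/2)$. From an endpoint it moves one step inward.
\end{itemize}

\begin{proposition}\label{one}
Both processes satisfy the following.
\begin{enumerate}
\item[(i)] If $\varphi(b)=0$, then $\mathcal E(\varphi)\ge\frac{b^2}4\int\varphi^2d\nu$. In particular, the spectral gap is at least $b^2/4$.
\item[(ii)] For $t\ge\log R+11$ and every density $f$, we have $\|G_tf-1\|_2^2\le200L^8e^{-b^2}$.
\end{enumerate}
The lattice version also satisfies
\begin{enumerate}
\item[(iii)] $\nu(y)\ge e^{-(y^2-b^2)/2}/(6L^4)$ for every state $y$.
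\end{enumerate}
\end{proposition}

\begin{proof}
(i) For the diffusion, integration by parts gives
$$b\int\varphi^2d\nu\le\int y\varphi^2d\nu\le2\int\varphi\varphi'\,d\nu,$$
and Cauchy--Schwarz gives the claim. On the lattice, let $V(y)=e^{by/2}$ and $c=hb/2$. For $y>b$,
$$QV(y)/V(y)\le\cosh c-c\sinh c\le1-c^2/2 .$$
So $Q$ killed at $b$ has spectral radius at most $1-h^2b^2/8$, which is the claim. The bound on the gap follows by applying it to $\varphi-\varphi(b)$.

(iii) There are at most $L^4$ states. The ratio $\nu(y+h)/\nu(y)=Q(y,y+h)/Q(y+h,y)$ is at most $2$ at $y=b$ and at most $1$ elsewhere. Hence $\nu(b)\ge1/(2L^4)$. Apart from a factor $\frac12$ at the last step, the same ratio is at least
$$
\frac{1-hy/2}{1+h(y+h)/2}\ge\exp\Big(-\frac{(y+h)^2-y^2}2-\frac{h^2L^2}4\Big).
$$
Multiplying these bounds proves (iii), because $h^2L^6=1$ and $4e^{1/4}\le6$.

(ii) By (i), running for time $11$ multiplies the squared distance by at most $e^{-11b^2/2}$. It therefore suffices to show that
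\begin{equation}\label{renyi}
\|G_tf\|_2^2\le200L^8e^{9b^2/2}\qquad\text{at }t=\log R .
\end{equation}
For the diffusion, Lemma \ref{wang} gives the stronger bound $\exp\big((R-1)^2b^2/(R^2-1)\big)\le e^{b^2}$.

On the lattice, write $z=y-b$. For $0\le\lambda\le L$,
$$
\mathcal L\cosh(\lambda z)\le\frac{2(\cosh(\lambda h)-1)}{h^2}\cosh(\lambda z)-\frac{y\sinh(\lambda h)}h\sinh(\lambda z).
$$
This is an equality except at the upper endpoint, where the forced inward step only lowers the left side. The right side is at most
$$\lambda^2(1+L^{-4})\cosh(\lambda z)-\lambda z\sinh(\lambda z).$$
Let $Z_s$ be the position at time $s$ minus $b$, and put $\lambda_s=\lambda e^{s-t}$. In the derivative of $\E\cosh(\lambda_sZ_s)$, the terms containing $\sinh$ cancel. Since $e^{-t}Z_0\le b$, Gr\"onwall's inequality gives
$$\E\cosh(\lambda Z_t)\le\exp(\lambda b+\lambda^2/2+1).$$
Taking $\lambda=z$ yields $\mathbb P(Z_t=z)\le2\exp(1+zb-z^2/2)$. Combining this with (iii),
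$$
\|G_tf\|_2^2=\sum_z\frac{\mathbb P(Z_t=z)^2}{\nu(b+z)}\le24e^2L^8\max_ze^{3zb-z^2/2}\le200L^8e^{9b^2/2},
$$
which is \eqref{renyi}.
\end{proof}

\end{document}
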